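# A Scaled Gradient Method That Attains the Measurement Bound of $L_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $0<p<1$, $L_p$ minimization can recover every $k$-sparse vector in $R^n$ from $O(k+pk\log(n/k))$ measurements. This order is optimal, but $L_p$ minimization is NP-hard. We show that, for a suitably designed sensing matrix, the same order is attained by a stable decoder that runs in polynomial time for each fixed $p\le 1/2$. The constant in the number of measurements is absolute, while the running time is doubly exponential in $1/p$. The main step is the construction of a block diagonal scaling, with condition number polynomial in $n/k$, under which the $k$-sparse vectors have squared Gaussian width $O(k)$. With this scaling and the corresponding sensing matrix, a gradient based descent method approximates the global minimum of the $L_2$-$L_p$ objective over $k$-sparse vectors at a linear rate. The matrices are obtained by a probabilistic argument.

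**Key words:** *compressive sensing, $L_p$ minimization, scaled gradient method, Gaussian width, instance optimality*

**Mathematics Subject Classification:** *90C26, 94A12, 65K05, 68W25*

## 1 Introduction

The basic task of compressive sensing is to reconstruct a signal $x\in R^n$ from measurements
$$b=Ax+e,\qquad A\in R^{m\times n},\tag{1.1}$$
where $m$ is much smaller than $n$ and $e$ is noise. The signal is assumed to be close to the set $\Sigma_k$ of vectors with at most $k$ nonzero entries, as measured by $\sigma_k(x)_p=\min_{z\in\Sigma_k}\|x-z\|_p$. We consider uniform guarantees, in which one matrix must serve all signals.

The standard decoder is the case $p=1$ of the $L_p$ minimization problem
$$\min\{\|x\|_p^p:\ Ax=b\}.\tag{1.2}$$
It is a linear program, and it succeeds with $m=O(k\log(n/k))$ [6, 12]. For $k\ge2$, no choice of the matrix lowers this order [11, Lemma 2.4]. Smaller exponents do better. Chartrand and Staneva [7] showed that, for a Gaussian matrix, (1.2) recovers every $x\in\Sigma_k$ with
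$$m=O\big(k+pk\log(n/k)\big).\tag{1.3}$$
Foucart, Pajor, Rauhut and Ullrich [11] proved that this order is necessary, both for (1.2) and for any decoder with $\|x-\hat x\|_p^p\le C\sigma_k(x)_p^p$. See also [10].

The difficulty is computational. For $p<1$, both (1.2) and the $L_2$-$L_p$ problem
$$\min_x f(x)=L(x)+\rho\|x\|_p^p,\qquad L(x)=\tfrac12\|Ax-b\|_2^2,\tag{1.4}$$
are strongly NP-hard [13, 8]. Many iterative methods have been developed for (1.4), including smoothing [16] and half thresholding [19]. For $p=1/2$, Wu, Sun and Li [18] obtained a descent direction by scaling the $i$th entry of $\nabla L$ by $2|x_i|^{1/2}$ and then thresholding. They proved that limit points of their method are stationary, and they observed somewhat better recovery rates than those of $L_1$ minimization. The convergence theory of these methods does not reach (1.3).

Other known decoders do not reach it either. The published polynomial-time methods with a uniform, dimension-free stability constant use order $k\log(n/k)$ measurements or more [3, 12, 14]. Prony's method uses $2k$ measurements but has no such constant. Price and Woodruff [17] achieved approximation factor $K$ with $O(k\log^*k\,\log(n/k)/\log K)$ measurements, but only for each fixed signal.

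Our goal is to attain (1.3) by a gradient based method. As in [18], we scale the gradient and then threshold. The difference is that the scaling is block diagonal and is designed together with the sensing matrix. The results are as follows.

1. There is a block diagonal matrix $\Phi$, with condition number $(2n/k)^{O(1)}$, such that $\Phi\Sigma_{2k}$ has squared Gaussian width $O(k)$ (Theorem 3.3). Without scaling, this quantity is of order $k\log(n/k)$.
2. Let $A=G\Phi/\sqrt m$, where $G$ is Gaussian with $O(k/\tau^2)$ rows. A descent method then converges linearly to within a factor $1+O(\tau)$ of the minimum of $f$ over $\Sigma_k$. Each step splits into problems in at most $\lceil n/k\rceil$ variables (Theorem 4.3).
3. For each fixed $p\le1/2$, there is a matrix satisfying (1.3), with an absolute constant, for which (1.2) recovers all of $\Sigma_k$. For this matrix a polynomial-time decoder has a stable $L_p$ error bound (Theorem 5.3).

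In the $L_1$ norm, we obtain approximation factor $2^{O(h)}$ from $O(k+k\log(n/k)/h)$ measurements, in polynomial time for fixed $h$ (Theorem 5.2). Both measurement counts match the lower bounds up to absolute constants.

These results are theoretical. The constants are very large, and the time is doubly exponential in $1/p$ or $h$. The saving over $L_1$ minimization appears for small $p$. We make no claim for unscaled Gaussian matrices.

Several ingredients are borrowed. The convergence argument follows the analysis of projected gradient methods on unions of subspaces [2, 5]. The reduction of the ratio $n/k$ uses expanders as in [3]. Nested measurements at separated amplitudes are in the spirit of multilevel concatenation [4] and superposition coding [9]. The new ingredient is the scaling matrix.

Section 2 collects facts about Gaussian matrices. Section 3 constructs the scaling. Section 4 presents the method and proves its convergence, and Section 5 applies it to compressive sensing.

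## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. For a vector $y$, $y_{\le i}$ denotes its first $i$ entries and $y_{>i}$ the rest. A Gaussian vector or matrix has independent standard normal entries. The symbols $C,c$ and $O(\cdot)$ involve positive absolute constants, which may change from line to line.

A *cone* is a nonempty set closed under multiplication by real scalars. It need not be convex. With $g$ Gaussian, put
$$\delta(\mathcal C)=E\sup\{\langle g,z\rangle^2:\ z\in\mathcal C,\ \|z\|\le1\},\qquad \omega(\mathcal C)=\sqrt{\delta(\mathcal C)}.$$
We use four standard facts. The first and third are immediate, the second follows from Gaussian concentration, and the fourth is Gordon's theorem [15], [12, Chapter 9].

**(W1)** For a subspace, $\delta$ is the dimension. It is additive over Cartesian products, and it vanishes only for $\{0\}$.

**(W2)** A union of at most $2^B$ cones with $\omega\le w$ has $\omega\le w+C\sqrt{B+1}$. In particular, the $j$-sparse vectors of $R^D$ have $\delta\le Cj\log(2D)$.

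**(W3)** Suppose that each $z\in\mathcal C$ equals $z_1+z_2$ with $z_i\in\mathcal C_i$ and $\|z_2\|\le\theta\|z\|$. Then $\omega(\mathcal C)\le(1+\theta)\omega(\mathcal C_1)+\theta\,\omega(\mathcal C_2)$.

**(W4)** If $G$ is Gaussian with $m$ rows, then with probability at least $1-2e^{-\gamma^2/2}$ all unit vectors $z\in\mathcal C$ satisfy $\big|\|Gz\|-\sqrt m\big|\le\omega(\mathcal C)+\gamma+1$.

**Lemma 2.1.** *Let $H$ be Gaussian with $\ell$ rows, let $V$ be a subspace of dimension $j\le\ell$, and let $0<\nu<1$. Except with probability $j\nu^{\ell-j+1}$, we have $\|Hz\|\ge\nu j^{-1/2}\|z\|$ for all $z\in V$.*

*Proof.* In an orthonormal basis of $V$, $H$ is an $\ell\times j$ Gaussian matrix. The distance of a column from the span of the others is the norm of a Gaussian vector in $R^{\ell-j+1}$. It is therefore below $\nu$ with probability at most $\nu^{\ell-j+1}$. If all these distances are at least $\nu$, then $\|Hz\|\ge\nu\|z\|_\infty$. □

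The next lemma says that $\ell$ approximate random equations lower $\delta$ by about $\ell$. For convex cones and exact equations, this is known from [1].

**Lemma 2.2.** *Let $H$ be Gaussian with $\ell$ rows, let $\gamma>0$, and let $W\ge\omega(\mathcal C)+\gamma+3$. With probability at least $1-e^{-\gamma^2/2}$, the cone $\mathcal K=\{z\in\mathcal C:\|Hz\|\le\|z\|\}$ satisfies $\delta(\mathcal K)\le(W^2-\ell)_+$.*

*Proof.* We may assume $\mathcal C\ne\{0\}$. Gordon's comparison inequality [15] states that, for sets $V_1,V_2$ of unit vectors and a Gaussian matrix $G$,
$$E\sup_{z\in V_1}\inf_{v\in V_2}\langle v,Gz\rangle\le E\sup_{z\in V_1}\langle g,z\rangle+E\inf_{v\in V_2}\langle g',v\rangle .$$
For $\alpha>0$, put
$$X(H)=E_g\sup_{z\in\mathcal C,\ \|z\|=1}\big(\langle g,z\rangle-\alpha\|Hz\|\big).$$
Apply the inequality to the matrix with rows $g^T$ and $H$, taking for $V_2$ the normalized vectors $(1,v)$ with $\|v\|=\alpha$. This gives $EX\le\sqrt{1+\alpha^2}\,\omega(\mathcal C)-\alpha(\sqrt\ell-1)$. Since $X$ is $\alpha$-Lipschitz, $X\le EX+\alpha\gamma$ with the stated probability.

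Suppose that this holds and $\mathcal K\ne\{0\}$. Let $w=E\sup\{\langle g,z\rangle:z\in\mathcal K,\|z\|=1\}$. Then
$$0\le w\le X+\alpha\le\sqrt{1+\alpha^2}\,(W-1)-\alpha\sqrt\ell .$$
If $W^2\le\ell$, a large $\alpha$ makes this impossible. Otherwise $\alpha^2=\ell/(W^2-\ell)$ gives $w\le\sqrt{W^2-\ell}-1$. The supremum has variance at most one, so $\delta(\mathcal K)\le w^2+1\le W^2-\ell$. □

## 3 Construction of the Scaling Matrix

We place the coordinates at the leaves of a binary tree and build a linear map in levels $\lambda=1,2,4,\dots$. The map concentrates the energy of a sparse input in an initial segment of its output. It also stores a copy of the data, which matters only when that segment is overloaded.

Level $\lambda$ has two costs. It adds $O(\log(2\lambda)/\lambda)$ to the logarithm of the condition number per unit of height. It also increases the dimension by a factor $1+O(1/\lambda)$, but only for data that overflow from the level below. Both costs are summable.

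Put
$$T=\lambda^{16},\qquad P=\lambda^{18},\qquad N=\lambda^{24},\qquad a=\kappa\lambda^{17},\qquad \epsilon=1/\lambda .$$
Primes denote the corresponding objects for $\lambda/2$. The large absolute constant $\kappa$ is chosen last. Until Theorem 3.3, all other constants are independent of $\kappa$, and $\mathrm{poly}(\lambda)$ means $C\lambda^C$.

At level $\lambda$ we use the complete binary tree of height $P$, with leaves at height $0$ and root $o$. Certain leaves will be declared *active*. Their ancestors, and all coordinates attached to these nodes, are then also called active.

We begin with an auxiliary map that hides the positions of long blocks of coordinates. Let $\lambda\ge2$ and
$$Q=\min\{\lambda^{14},P'\},\qquad s=P/Q=O(\lambda^4),\qquad S=\lambda^{15}.$$
A *station* is a node whose height is a multiple of $Q$. Each station $v$ receives a vector $u_v\in R^N$. At a leaf put $q_v=u_v$. At any other station put
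$$\xi_v=\big(u_v,(q_w)_w\big),\qquad q_v=\mathrm{diag}\big((2N/i)^{\beta}\big)_{i\le N}\,H_0\,\xi_v ,$$
where $w$ runs over the $2^Q$ stations directly below $v$, and $H_0$ has $N$ rows. Define $Ru=(q_o,(\xi_v)_v)$. The blocks $u_v$ and $q_v$ are attached to $v$. Note that $Ru$ contains $u$ as a subvector.

**Lemma 3.1.** *One can choose $H_0$ and $\beta$ so that the following holds whenever at most $d$ leaves are active and $u$ vanishes at inactive stations.*

*(i) If $d\le N^2$, then $\|Ru\|\le2^{O(\lambda^{15})}\|u\|$.*

*(ii) Let $d\ge T'$ and $u=u^1+u^2$. Suppose that $u^1$ vanishes outside a set of $O(d/T)$ active stations. Suppose also that at each of these it is supported on the first $\nu_v$ coordinates, where $S\le\nu_v\le N$ and $\sum\nu_v=O(d)$. Then $Ru$ is within distance*
$$\lambda^{-24}\|Ru\|+2^{O(\lambda^{15})}\|u^2\|$$
*of a subspace of dimension at most $\sum\nu_v+O(\epsilon d)$, supported on active coordinates. This subspace belongs to a family of size $2^{O(\epsilon^2d)}$ that depends only on $d$.*

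*Proof.* Put $\eta=\lambda^{-5}$. A *pattern* of size $j\in[S,N]$ is a set of $j$ coordinates of $\xi_v$ made of initial segments of at most $j/S+1$ blocks. There are $2^{O(j)}$ such patterns, because $Q+\log N=O(S)$.

By Lemma 2.1 and a union bound, there is a matrix $H_0$ with entries $O(\lambda^9)$ such that
$$\|(H_0\xi)_{\le\ell}\|\ge\mu\|\xi\|,\qquad \mu=2^{-O(\lambda^5)}\le 1,\tag{3.1}$$
whenever $\xi$ is supported on a pattern of size $j$ and $\ell=\lceil(1+\eta)j\rceil\le N$.

Call a station *crowded* if it has more than $N^2$ active leaves below it. At an uncrowded station, $\|H_0\xi\|\le M\|\xi\|$ for every $\xi$ supported on active coordinates, with $1\le M=\mathrm{poly}(\lambda)$. Put $\theta=\mu\lambda^{-24}/(10M)$, and choose $\beta=O(\lambda^{10})$ with
$$(1+\eta)^{-\beta}\,2M/\mu\le\theta.$$
Each of the $s$ stages has gain at most $M(2N)^\beta$ at uncrowded stations. This proves (i).

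For (ii), propagate $u^1$ and $u^2$ separately, with one exception: at a crowded station, assign all of $q_v$ to the first part and zero to the second. The two parts of the output sum to $Ru$. As in (i), the second has norm at most $2^{O(\lambda^{15})}\|u^2\|$. From now on, $\xi_v$ and $q_v$ refer to the first part.

We define lengths $n_v$ such that
$$\|(q_v)_{>n_v}\|\le\theta\|q_v\|,\tag{3.2}$$
together with subspaces $V_v$ that approximate $\xi_v$. At a leaf take $n_v=\nu_v$, with $\nu_v=0$ at stations outside the given set. At another station, let $I_v$ consist of the first $\nu_v$ coordinates of $u_v$ and the first $n_w$ coordinates of each $q_w$. Put $d_v=|I_v|$. Every nonempty segment will have length at least $S$. By (3.2), the restriction $\bar\xi_v$ of $\xi_v$ to $I_v$ satisfies $\|\xi_v-\bar\xi_v\|\le\theta\|\xi_v\|$. There are three cases.

*Light stations.* These are the uncrowded stations with $\lceil(1+5\eta)d_v\rceil\le N$. Let $n_v$ be this integer and let $V_v=\{0\}$. If $d_v=0$, then $\xi_v=0$. Otherwise (3.1) gives $\|(H_0\xi_v)_{\le\ell}\|\ge\mu\|\xi_v\|/2$ for $\ell=\lceil(1+\eta)d_v\rceil$. Since $n_v\ge(1+\eta)\ell$, the choice of $\beta$ gives (3.2) and $\|\xi_v\|\le\theta\|q_v\|$.

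*Other uncrowded stations.* Put $n_v=N$. Let $I\subset I_v$ consist of the first $\min\{d_v,\lfloor N/(1+\eta)\rfloor\}$ elements of $I_v$, and let $H_I$ be the corresponding columns of $H_0$. By (3.1), the pseudoinverse satisfies $\|H_I^+\|\le1/\mu$. Put
$$V_v=\{\zeta-H_I^+H_0\zeta:\ \mathrm{supp}\,\zeta\subset I_v\setminus I\},$$
where $H_I^+H_0\zeta$ is placed on $I$. Then $\bar\xi_v-H_I^+H_0\bar\xi_v\in V_v$, and so
$$\mathrm{dist}(\xi_v,V_v)\le\theta\|\xi_v\|+\mu^{-1}\big(2^{-\beta}\|q_v\|+M\theta\|\xi_v\|\big)\le\tfrac15\lambda^{-24}\big(\|\xi_v\|+\|q_v\|\big).$$

*Crowded stations.* Put $n_v=N$, and let $V_v$ be the coordinate subspace on $I_v$.

Take the product of all $V_v$ and the span of the first $n_o$ coordinates of $q_o$. Summing the squared errors gives the asserted distance.

In the first two cases $n_v+\dim V_v\le(1+O(\eta))d_v$, and in the third $n_v+\dim V_v=d_v+N$. There are at most $sd/N^2$ crowded stations. Summing over the heights bounds the dimension of the product by
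$$(1+O(\eta))^s\Big(\sum\nu_v+sd/N\Big)\le\sum\nu_v+O(\epsilon d).$$
The same bound holds for the sum of the $n_v$ at any one height. Hence there are $O(sd/N)$ stations of the last two kinds, which we call *full*.

The subspace is determined by $n_o$, the positions and kinds of the full stations, and their sets $I_v$. Every ancestor station of a full station is full. A nonempty segment of one of these sets therefore comes from a full station, from a block of $u^1$, or from one of a collection of disjoint subtrees that each contain a block of $u^1$. The number of bits needed to describe the subspace is thus
$$O\big(\log N+Psd/N+(Q+\log N)(d/T+sd/N)\big)=O(\epsilon^2d).\qquad\square$$

We now turn to the main induction. For an integer $t\ge0$, call a vector $y$ *$(t,a)$-tapered* if
$$\|y_{>i}\|\le\Big(\frac{t}{i+1}\Big)^a\|y_{\le t}\|\qquad\text{for all integers }i\ge t.$$
For $t=0$ this means $y=0$. The condition is vacuous if $t$ is at least the length of $y$.

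With an absolute constant $C_0$ to be chosen, define
$$\Theta_1(t)=t,\qquad \Theta_\lambda(t)=(1+C_0/\lambda)\,\Theta_{\lambda/2}(\min\{t,T'\})+(t-T')_+ .$$
Then $t\le\Theta_\lambda(t)\le Ct$ uniformly in $\lambda$, and $\Theta_\lambda(t)=\Theta_\lambda(\min\{t,T\})+(t-T)_+$.

**Proposition 3.2.** *For each $\lambda$ there are cones $\mathcal K_t$ with $\delta(\mathcal K_t)\le(t-N)_+$, and a linear map from inputs $x=(x_v)$, with $x_v\in R^T$ at each leaf, to pairs $(y,r)$ with $y\in R^N$. They have the following properties.*

*(a) $\|(y,r)\|\ge\|x\|$. If only one $x_v$ is nonzero, then $\|(y,r)\|\le2^{C\kappa P}\|x\|$.*

*(b) Each output coordinate is attached to a node and depends only on the inputs at or below that node. Each path from the root to a leaf carries $O(\lambda^{28})$ coordinates.*

*(c) Suppose that each $x_v$ is $(t_v,a)$-tapered, with $0\le t_v\le T$. Then there is an integer $t$ with*
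$$\sum t_v\le t,\qquad \Theta_\lambda(t)\le\sum\Theta_\lambda(t_v),\tag{3.3}$$
*such that $y$ is $(t,a)$-tapered, and either $\|r\|\le2^{-a}\|y\|$ or $r\in\mathcal K_t$.*

*Proof.* For $\lambda=1$, take $y=2^\kappa(x_0+x_1)$, $r=x_0-x_1$ and $t=t_0+t_1$. Let $\mathcal K_2=R$, and let the other cones be $\{0\}$. Now let $\lambda\ge2$.

**Step 1. The map.** A *joint* is a node whose height is a multiple of $P'$. Joints occur at $2^{18}+1$ heights, and every joint is a station.

At a leaf put $y_v=x_v$. At another joint, apply the map of level $\lambda/2$ to the vectors $(y_w)_{\le T'}$ of the joints directly below. Call the result $(y_v,r_v)$.

Let $u_v$ be $(y_v)_{>T'}$, padded with zeros to length $N$. Put $u_v=0$ at stations that are not joints. Define
$$U=\big((y_o)_{\le T'},\,u,\,(r_v)_v\big).$$
Applying (a) successively at the heights of the joints gives
$$\|x\|\le\|U\|,\qquad \sum_{\text{joints}}\|y_v\|^2\le C\|U\|^2.\tag{3.4}$$

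Let $\pi(U)$ consist of $(y_o)_{\le T'}$ and, for each height of joints, the sum of the vectors $(u_v)_{\le T}$ at that height. It has $O(T)$ coordinates. With $K=2^{C_2\lambda^{15}}$, put
$$z=Z(U)=\big(K\pi(U),\,Ru,\,(r_v)_v\big),\qquad y=\mathrm{diag}\big((2N/i)^{2a}\big)_{i\le N}\,Hz,\qquad r=z.$$
Here $H$ is a Gaussian matrix with $N$ rows. We will impose four conditions on it, each of which fails with probability less than $1/10$. The first is that all its entries are $O(\lambda^9)$.

**Step 2. Properties (a) and (b).** Attach $y$ and $K\pi(U)$ to the root. The other coordinates already have nodes. The number $D_\lambda$ of coordinates on a path satisfies $D_\lambda\le2^{18}D_{\lambda/2}+O(Ns)$. This gives (b), and shows that $z$ has at most $2^P\mathrm{poly}(\lambda)$ coordinates.

Consequently, if at most $N$ leaves are active, then
$$\|H\zeta\|\le M\|\zeta\|,\qquad 1\le M=\mathrm{poly}(\lambda),\tag{3.5}$$
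for every $\zeta$ supported on active coordinates.

We have $\|z\|\ge\|U\|\ge\|x\|$. Let $\Gamma_\lambda$ be the largest gain on inputs at a single leaf. Lemma 3.1(i) and (3.5) give
$$\log\Gamma_\lambda\le2^{18}\log\Gamma_{\lambda/2}+O(\kappa\lambda^{17}\log\lambda).$$
Dividing by $P$ and summing over the levels proves (a).

**Step 3. The choice of $t$.** Declare a leaf active if $t_v>0$. The induction hypothesis assigns a label $t_v$ to every joint, using the labels $\min\{t_w,T'\}$ for its inputs. Put
$$J=\sum_{\text{nonleaf joints}}(t_v-T')_+,\qquad J_0=\sum_{\text{leaves}}(t_v-T')_+,\qquad d=\min\{t_o,T'\}+J+J_0 .$$
By the first inequality in (3.3), the joints at any one height satisfy
$$\sum_v\min\{t_v,T'\}\le\min\{t_o,T'\}+J.\tag{3.6}$$
Thus $d$ is at least the sum of the leaf labels, and at most $d$ leaves are active. We may assume $d\ge1$.

If $J+J_0>0$, some label exceeds $T'$, and hence $t_o\ge T'$. If $J\ge T'$, then (3.6) gives $J_0\le2^{16}(T'+J)$, so $d=O(J)$. Define
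$$t=d\quad\text{if }J<T',\qquad\qquad t=\lceil(1+C_1\epsilon)d\rceil\quad\text{if }J\ge T'.$$
For $C_0$ sufficiently large in terms of $C_1$, we have
$$\min\{t,T'\}=\min\{t_o,T'\},\qquad (t-T')_+\le(1+C_0\epsilon)J+J_0.$$
Summing the second inequality in (3.3) over the nonleaf joints gives
$$\Theta_{\lambda/2}(\min\{t_o,T'\})+J\le\sum_{\text{leaves}}\Theta_{\lambda/2}(\min\{t_v,T'\}).$$
Multiply by $1+C_0\epsilon$ and add $J_0$. This proves (3.3) at level $\lambda$.

**Step 4. A sufficient condition for the rest of (c).** Suppose that, for some $\ell\le\min\{t,N\}$,
$$\|(Hz)_{\le\ell}\|\ge\mu\|z\|,\qquad M/\mu\le\min\{2,(t+1)/\ell\}^a.\tag{3.7}$$
Then $\|y_{\le\ell}\|\ge(2N/\ell)^{2a}\mu\|z\|$, so $\|r\|\le2^{-a}\|y\|$. If $t\le i<N$, then $d\le N$, and (3.5) gives
$$\|y_{>i}\|\le\Big(\frac{\ell}{i+1}\Big)^{2a}\frac M\mu\,\|y_{\le\ell}\|\le\Big(\frac t{i+1}\Big)^a\|y_{\le t}\|.$$
So (3.7) implies the remaining assertions.

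**Step 5. The case $J<T'$.** By (3.6), at most one joint at each height has $t_v>T'$. It follows that $t=d\le3T\le N$. Every nonleaf label is at most $2T'-1\le N'$, so $\|r_v\|\le2^{-a'}\|y_v\|$.

Form $U^0$ by keeping the first $\min\{t_o,T'\}$ entries of $y_o$ and the first $(t_v-T')_+$ entries of each $u_v$, and setting everything else to zero. Tapering and (3.4) give
$$\|U-U^0\|\le C2^{-\kappa\lambda/4}\|U\|.$$
Each sum in $\pi(U^0)$ has at most one nonzero term, so $\|\pi(U^0)\|=\|U^0\|$.

The vector $\pi(U^0)$ is supported on $d$ coordinates that form initial segments of a bounded number of blocks. There are only $\mathrm{poly}(\lambda)$ such sets. By Lemma 2.1, we may require that the first $d$ rows of $H$ have least singular value at least $\mu_1=1/\mathrm{poly}(\lambda)$ on each of these sets of size $d$. This is the second condition on $H$.

By Lemma 3.1(i), the vector $z$ differs from $(K\pi(U^0),0,0)$ by at most
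$$\big(CK\sqrt T\,2^{-\kappa\lambda/4}+2^{O(\lambda^{15})}\big)\|U\|,$$
where the last exponent does not involve $C_2$. Choose $C_2$ and then $\kappa$ so large that this is at most $\mu_1K\|U^0\|/(2M)$. Then (3.5) gives the first part of (3.7) with $\ell=t$ and $\mu=1/\mathrm{poly}(\lambda)$. The second part holds for large $\kappa$, because $(1+1/t)^a\ge2^{\kappa\lambda/3}$.

**Step 6. Truncation when $J\ge T'$.** Call a joint *large* if $t_v>T'/2$. By (3.6), there are $O(d/T)$ large joints, and their labels sum to $O(d)$. At a large joint, let $u^1_v$ keep the first
$$\nu_v=\max\big\{S,\ \min\{\lceil(1+\epsilon)t_v\rceil,\ \text{length of }y_v\}-T'\big\}$$
entries of $u_v$. Put $u^1_v=0$ elsewhere, and $u^2=u-u^1$. Since $S=\epsilon T$,
$$T'+\sum\nu_v+\sum_{\text{nonleaf joints}}(t_v-N')_+\le d+O(\epsilon d).\tag{3.8}$$
Tapering gives $\|u_v^2\|\le(1+\epsilon)^{-a'}\|y_v\|$ at every joint.

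Let $r^1_v=r_v$ if $r_v\in\mathcal K'_{t_v}$, and let $r^1_v=0$ otherwise. Put $U^1=((y_o)_{\le T'},u^1,(r^1_v)_v)$. By (3.4),
$$\|U-U^1\|\le C2^{-c\kappa\lambda^{16}}\|U\|.\tag{3.9}$$

**Step 7. The case $J\ge T'$ and $d\le N/C_3$.** Take $C_3\ge2^{24}$. Then all nonleaf labels are at most $d\le N'$, so every $r_v^1$ is zero.

By (3.8), $U^1$ lies in a coordinate subspace of dimension at most $d+O(\epsilon d)$. There are at most $(2^{P+1}N)^{O(d/T)}=2^{O(\lambda^2d)}$ possible subspaces. Let $\ell$ be the dimension bound, rounded up, plus $\lceil\epsilon d\rceil$. For large $C_3$ we have $\ell\le N$.

Apply Lemma 2.1 to the images of these subspaces under $Z$, and take a union bound over $d$ as well. We may then require that the first $\ell$ rows of $H$ have least singular value at least $2^{-O(\lambda^3)}$ on all of them. This is the third condition on $H$.

By Lemma 3.1(i) and (3.9),
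$$\|z-Z(U^1)\|\le2^{O(\lambda^{15})-c\kappa\lambda^{16}}\|z\|.$$
For large $\kappa$, (3.5) therefore gives the first part of (3.7) with $\mu=2^{-O(\lambda^3)}$. For large $C_1$ we have $t\ge(1+\epsilon)\ell$. The second part then follows from $(1+\epsilon)^a\ge2^{\kappa\lambda^{16}}$.

**Step 8. The case $J\ge T'$ and $d>N/C_3$.** Let $\mathcal Z_d$ be the cone of all vectors $z$ that arise in this case with the given value of $d$.

By Lemma 3.1(ii) and (3.9), for large $\kappa$, each such $z$ is within $O(\lambda^{-24})\|z\|$ of a product of three factors:

- the whole space of the $O(T)$ coordinates of $K\pi(U)$;
- a subspace given by Lemma 3.1(ii);
- the product of the cones $\mathcal K'_{t_v}$.

Since $T=O(\epsilon d)$, (W1) and (3.8) show that this product has $\delta\le d+O(\epsilon d)$.

Only joints with $t_v>N'$ contribute to the third factor. The position and label of such a joint take $O(P+\log t_v)=O(\epsilon^2t_v)$ bits. Hence there are $2^{O(\epsilon^2d)}$ possible products.

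The approximation error is supported on active coordinates. By (b) and (W2), it lies in a cone with $\delta=O(\lambda^{28}Pd)=O(\lambda^{46}d)$. Now (W2) and (W3) give
$$\omega(\mathcal Z_d)\le(1+O(\epsilon))\sqrt d .$$

Put $\gamma_d=2\sqrt{\log(10d)}$. As $d>N/C_3$, there is an integer $\ell_d\le d+O(\epsilon d)$ with $\sqrt{\ell_d}\ge\omega(\mathcal Z_d)+\gamma_d+3$. Take $C_1$ so large that $t\ge(1+\epsilon)\ell_d$. With $\ell=\min\{\ell_d,N\}$, define
$$\mathcal K_t=\{z\in\mathcal Z_d:\ \|(Hz)_{\le\ell}\|\le\|z\|\}.$$
Distinct values of $d$ give distinct values of $t$. For all other $t$, put $\mathcal K_t=\{0\}$.

By Lemma 2.2 and a union bound over $d$, we may require $\delta(\mathcal K_t)\le(\ell_d-N)_+\le(t-N)_+$ for every $d$. This is the fourth condition on $H$.

If $z\notin\mathcal K_t$, then (3.7) holds with $\mu=1$. If $z\in\mathcal K_t$, then $r\in\mathcal K_t$, and either $t\ge N$ or $z=0$. In both cases $y$ is tapered. This proves (c).

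The constants are fixed in the order $C_2,C_3,C_1,C_0,\kappa$, and every requirement on them is uniform in $\lambda$. □

**Theorem 3.3.** *For $1\le k\le n$ there is a block diagonal matrix $\Phi$ with $n$ columns such that*
$$\|x\|\le\|\Phi x\|\le(2n/k)^C\|x\|\quad(x\in R^n),\qquad\qquad \delta(\Phi\Sigma_{2k})\le Ck .$$
*It has at most $k$ blocks, each with at most $\lceil n/k\rceil$ columns and $(2n/k)^C$ rows.*

*Proof.* Take the least $\lambda\ge2$ with $2^P\ge\lceil n/k\rceil$. Then $P=O(\log(2n/k))$. Define $\Phi_0$ on $R^{2^P}$ by placing each coordinate in the first entry of its leaf and applying Proposition 3.2. By (a) and the Cauchy–Schwarz inequality, $\|x\|\le\|\Phi_0x\|\le2^{O(P)}\|x\|$.

For a $j$-sparse input, use the labels $0$ and $1$. Property (c) gives $t\le Cj$. The output is within relative distance $2^{1-a}$ of the product of $\mathcal K_t$ and the span of the first $\min\{2t,N\}$ coordinates of $y$. By (b) and (W2), the error lies in a cone with $\delta=O(\lambda^{46}j)$. Taking the union over $t$ and using (W3), we obtain $\delta(\Phi_0\Sigma_j)\le Cj$.

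Split the $n$ coordinates into at most $k$ groups of size at most $\lceil n/k\rceil$. Apply to each group a copy of $\Phi_0$ with the surplus columns deleted. There are at most $\binom{3k}{k}\le8^k$ ways to distribute up to $2k$ nonzero entries among the groups. The bound on $\delta(\Phi\Sigma_{2k})$ now follows from (W1) and (W2). □

## 4 A Scaled Gradient Method and Its Convergence

Fix $0<\tau\le1/9$. Let $\Phi$ be as in Theorem 3.3, and let $A=G\Phi/\sqrt m$, where $G$ is Gaussian with $m=\lceil Ck/\tau^2\rceil$ rows. By (W4), with probability at least $1/2$,
$$(1-\tau)\|\Phi v\|^2\le\|Av\|^2\le(1+\tau)\|\Phi v\|^2\qquad(v\in\Sigma_{2k}).\tag{4.1}$$

**Algorithm 4.1** (Scaled Gradient Method). Given $b$, $\rho\ge0$ and $0<p\le1$, set $x^0=0$ and $j:=0$.

**Step 1.** Compute the direction
$$d^j=-\frac1{1+\tau}(\Phi^T\Phi)^{-1}\nabla L(x^j).$$

**Step 2.** Choose
$$x^{j+1}\in\arg\min_{z\in\Sigma_k}\Big\{\frac{1+\tau}2\|\Phi(z-x^j-d^j)\|^2+\rho\|z\|_p^p\Big\}.$$

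**Step 3.** Set $j:=j+1$ and go to Step 1.

**Remark 4.2.** (i) The objective in Step 2 is a sum over the blocks of $\Phi$. For each block and each subset of its coordinates, minimize over the vectors supported on that subset. Then distribute the $k$ nonzero entries among the blocks by dynamic programming. This requires at most $k2^{\lceil n/k\rceil}$ minimizations, each in at most $\lceil n/k\rceil$ variables.

(ii) For $\rho=0$ these are least squares problems. An iteration then takes $2^{O(n/k)}(mn)^{O(1)}$ arithmetic operations and comparisons. Only this case is used in Section 5.

**Theorem 4.3.** *Suppose that (4.1) holds. For every $b$, $\rho\ge0$ and $0<p\le1$, the sequence $\{f(x^j)\}$ generated by Algorithm 4.1 is nonincreasing, and*
$$f(x^j)\le(1+18\tau)\min_{z\in\Sigma_k}f(z)+2^{-j}f(0).$$
*In particular, if (1.4) has a $k$-sparse global minimizer, the minimum on the right is the global minimum of $f$.*

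*Proof.* Up to a constant, the function minimized in Step 2 is
$$\psi_j(z)=f(z)+\tfrac12\big((1+\tau)\|\Phi(z-x^j)\|^2-\|A(z-x^j)\|^2\big).$$
By (4.1), every $z\in\Sigma_k$ satisfies $f(z)\le\psi_j(z)\le f(z)+\tau\|\Phi(z-x^j)\|^2$. Hence
$$f(x^{j+1})\le f(z)+\tau\|\Phi(z-x^j)\|^2.$$
Taking $z=x^j$ proves the descent property.

Next, $\|A(z-x^j)\|^2\le4(f(z)+f(x^j))$. With $\gamma=4\tau/(1-\tau)\le1/2$, it follows that
$$f(x^{j+1})\le(1+\gamma)f(z)+\gamma f(x^j).$$
Iterate this inequality and use $(1+\gamma)/(1-\gamma)\le1+18\tau$. □

## 5 Applications to Compressive Sensing

Algorithm 4.1 is efficient when $n/k$ is bounded. We reduce the general case to this one with a sparse matrix.

**Lemma 5.1.** *Let $h\ge1$ be an integer and $1\le k\le n$. Put*
$$\Delta=\Big\lceil16+\frac8h\log_2\frac nk\Big\rceil,\qquad k_0=2^{12}\Delta k,\qquad n_0=2^hk_0 .$$
*There is a matrix $B\in\{0,1\}^{n_0\times n}$, with $\Delta$ ones in each column, such that*
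$$\|v_I\|_1\le\tfrac12\|v_{I^c}\|_1+\tfrac2\Delta\|Bv\|_1\qquad(v\in R^n,\ |I|\le k).\tag{5.1}$$

*Proof.* By [12, Theorem 13.11], which rests on [3], inequality (5.1) holds if every set of $j\le2k$ columns covers at least $7j\Delta/8$ rows.

Choose the supports of the columns independently and uniformly. Expose the $j\Delta$ ones of a given set of columns one at a time. Each repeats an earlier row with conditional probability at most $2j\Delta/n_0=(j/2k)2^{-h-10}$. The probability that some set of size $j$ fails is therefore at most
$$\Big(\frac{en}j\Big)^j\,2^{j\Delta}\Big(\frac j{2k}\,2^{-h-10}\Big)^{j\Delta/8}\le8^{-j}.$$
These bounds sum to less than one. □

In the next two theorems, the decoder is given the matrices used in the construction. Time is counted in arithmetic operations and comparisons.

**Theorem 5.2.** *For every integer $h\ge1$ and $1\le k\le n$, there is a matrix $A\in R^{m\times n}$, with columns of norm at most one and*
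$$m\le Ck\Big(1+\frac{\log(n/k)}h\Big),$$
*that has the following property. For all $x$, $e$ and $0<\zeta<1$, a decoder given $b=Ax+e$ and $\zeta$ returns $\hat x\in\Sigma_k$ with*
$$\|x-\hat x\|_1\le2^{Ch}\Big(\sigma_k(x)_1+\sqrt k\,\big(\|e\|+\zeta\|b\|\big)\Big).\tag{5.2}$$
*The decoder uses $2^{O(2^h)}n^{O(1)}\log(2/\zeta)$ operations and one linear program of size $2^{O(h)}n^{O(1)}$.*

*Proof.* Apply Section 4 in dimension $n_0$, with sparsity $k_0$ and $\tau=1/9$. After multiplication by a scalar, we obtain a matrix $A_0$ with $O(k_0)$ rows such that
$$2^{-Ch}\|v\|\le\|A_0v\|\le\|v\|\qquad(v\in\Sigma_{2k_0}).\tag{5.3}$$
Put $A=A_0B/\sqrt\Delta$. It has the stated number of rows, and its columns have norm at most one by (5.3).

Let $z=Bx/\sqrt\Delta$, so that $b=A_0z+e$. Let $z^*$ keep the $k_0$ largest entries of $z$, and put $\chi=\sigma_{k_0/2}(z)_1$. Then $\chi\le\sqrt\Delta\,\sigma_k(x)_1$.

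Split the entries of $z$, in order of decreasing magnitude, into groups of size $k_0/2$. The Euclidean norm of each group after the first is at most the $L_1$ norm of the preceding group divided by $\sqrt{k_0/2}$. Hence
$$\|A_0z^*-b\|\le\chi/\sqrt{k_0/2}+\|e\|.$$

Run Algorithm 4.1 for $A_0$ with $\rho=0$ for $\lceil2\log_2(1/\zeta)\rceil$ iterations, and call the result $\hat z$. Theorem 4.3 gives
$$\|A_0\hat z-b\|\le\sqrt3\,\|A_0z^*-b\|+\zeta\|b\|.$$
Apply (5.3) to $\hat z-z^*$, and use $\|z-\hat z\|_1\le\chi+\sqrt{2k_0}\,\|z^*-\hat z\|$. This yields
$$\alpha:=\frac1\Delta\|Bx-\sqrt\Delta\,\hat z\|_1\le2^{Ch}\Big(\sigma_k(x)_1+\sqrt k\,(\|e\|+\zeta\|b\|)\Big).$$

Now let $\tilde x$ solve the linear program
$$\min_{x'}\ \|x'\|_1+\frac3\Delta\|Bx'-\sqrt\Delta\,\hat z\|_1 .$$
Put $v=\tilde x-x$ and $\tilde\alpha=\|B\tilde x-\sqrt\Delta\,\hat z\|_1/\Delta$. Let $I$ index the $k$ largest entries of $x$. Optimality of $\tilde x$ and (5.1) give
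$$\|v_{I^c}\|_1\le\|v_I\|_1+2\sigma_k(x)_1+3\alpha-3\tilde\alpha,\qquad \|v_I\|_1\le\tfrac12\|v_{I^c}\|_1+2\alpha+2\tilde\alpha .$$
Thus $\tfrac12\|v_{I^c}\|_1+\tilde\alpha\le2\sigma_k(x)_1+5\alpha$, and so $\|v\|_1\le C(\sigma_k(x)_1+\alpha)$.

Let $\hat x$ keep the $k$ largest entries of $\tilde x$. Then $\|x-\hat x\|_1\le2\|v\|_1+\sigma_k(x)_1$, which proves (5.2). The operation count follows from Remark 4.2, since $n_0/k_0=2^h$ and $k_0=O(n)$. □

**Theorem 5.3.** *There is an absolute constant $C$ such that, for every $0<p\le1/2$ and $1\le k\le n$, some matrix $A\in R^{m\times n}$, with columns of norm at most one and*
$$m\le Ck\big(1+p\log(n/k)\big),$$
*has the following properties.*

*(i) Every $x\in\Sigma_k$ is the unique solution of (1.2) with $b=Ax$.*

*(ii) For all $x$, $e$ and $0<\zeta<1$, a decoder given $b=Ax+e$ and $\zeta$ returns $\hat x$ with*
$$\|x-\hat x\|_p^p\le C\sigma_k(x)_p^p+Ck^{1-p/2}\big(\|e\|+\zeta\|b\|\big)^p .$$
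*It uses $2^{O(2^{1/p})}n^{O(1)}\log(2/\zeta)$ operations and one linear program of size $2^{O(1/p)}n^{O(1)}$.*

*Proof.* Let $k_1=C_4k$, where $C_4\ge2$ is a large absolute integer. If $k_1\ge n$, take $A$ to be the identity and $\hat x=b$. Otherwise apply Theorem 5.2 with sparsity $k_1$ and $h=\lfloor1/p\rfloor$. The factor $K=2^{Ch}$ in (5.2) satisfies $K^p\le2^C$. We use the standard inequality $\sigma_j(v)_1\le j^{1-1/p}\|v\|_p$ [11, (1.5)].

The decoder returns $0$ on the input $b=0$, by (5.2) with $x=0$. Hence every $v\in\ker A$ satisfies $\|v\|_1\le K\sigma_{k_1}(v)_1$. For such $v\ne0$ and $|I|\le k$, Hölder's inequality gives
$$\|v_I\|_p^p\le k^{1-p}\|v\|_1^p\le2^C(k/k_1)^{1-p}\|v\|_p^p<\tfrac12\|v\|_p^p ,$$
provided that $C_4>4^{C+1}$. This is the null space property, which is equivalent to (i) [11, Lemma 2.2].

For (ii), let $I$ be the union of the support of $\hat x$ and the indices of the $k$ largest entries of $x$. Then $|I|=O(k)$, and
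$$\|x-\hat x\|_p^p\le|I|^{1-p}\|x-\hat x\|_1^p+\sigma_k(x)_p^p .$$
Insert (5.2), and use $\sigma_{k_1}(x)_1\le k^{1-1/p}\sigma_k(x)_p$. □

**Remark 5.4.** (i) Let $k\le n/2$. Suppose that some decoder, efficient or not, satisfies $\|x-\hat x\|_p^p\le K\sigma_k(x)_p^p$ for all $x$ in the absence of noise. By [11, Theorem 2.7 and its proof],
$$m\ge\max\Big\{2k,\ \frac{pk\ln(n/4k)}{2\ln(2K+3)}\Big\}.$$
The numbers of measurements in Theorems 5.2 and 5.3 are therefore optimal up to absolute constants.

(ii) If $n/k\le\log n$, take $h=\lceil\log_2(2n/k)\rceil$ in Theorem 5.2. This gives $O(k)$ measurements, a stability constant polynomial in $n/k$, and polynomial running time.

(iii) The doubly exponential dependence on $h$ comes only from the exhaustive search within each block in Step 2 of Algorithm 4.1. We do not know whether the optimal number of measurements can be attained in time polynomial in $n$ and $2^h$.
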